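# Closed-Form Last Layers Can Need Exponentially More Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a squared loss, the last layer of a network can be held at its least squares optimum while the backbone is trained. Galashov et al. state that in the neural tangent kernel regime this converges globally once the number $d$ of features reaches the rank of the labels. Their argument describes a backbone that ends with an affine map. We show that nothing close to this holds when the backbone ends with a rectifier.

Take $n$ orthonormal inputs, labels equal to $+1$ except for one $-1$, Gaussian initialization and no last layer bias. If $C\log n\le d\le cn/\log n$, then with high probability the closed-form gradient flow never fits the data for a smoothed ReLU, and needs time at least $e^{cn/d}$ for the softplus. The upper end of this range is optimal up to a factor $O(\log n)$. In contrast, a random last layer that is never trained gives linear convergence as soon as $d\ge C\log n$.

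For the ReLU we give a second dataset with orthogonal inputs. On it, with high probability, a constant fraction of the loss remains forever when $d\le c\sqrt{n/\log n}$. This holds for all step sizes and ridge penalties, with or without a last layer bias.

## 1 Introduction

For fixed features, fitting a linear last layer under a squared loss is a least squares problem. Galashov et al. [1] solve this problem at every step and take gradient steps on the backbone alone. They support the method with two results:

- In the neural tangent kernel (NTK) regime, it reaches a global minimizer almost surely if $d\ge\operatorname{rank}Y$ [1, Theorem 5.2].
- A closed-form step decreases the loss at least as much as any gradient step on the last layer [1, Theorem 5.3].

The first argument treats the features as a Gaussian process moving under a fixed kernel. This describes the output of an affine layer. However, most backbones end with an activation, including the one written down in [1, Appendix C.2]. Since the backbone remains fully expressive, one might expect a modest increase of $d$ to restore the guarantee.

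We show that the increase can be almost as large as possible. When nonnegative features are fitted to mostly positive labels, least squares averages them, so every last layer weight is positive. The network is then nonnegative, and on a negative label the gradient can only switch features off. The main difficulty is to prove that none of the $d$ weights changes sign over an exponentially long or infinite time.

Our contributions, all for orthogonal inputs and Gaussian initialization, are the following.

1. We record two baselines. With $O(\log n)$ features, training only the backbone fits any labels. With $n+O(\log n)$ features, solving only for the last layer does (Section 3).
2. For smooth rectifiers and no last layer bias, we prove that the closed-form flow fails on a whole minority class of size $k$ when $C\log n\le d\le cn/(k\log n)$. The failure is permanent for a smoothed ReLU, and lasts at least $e^{cn/(kd)}$ for the softplus (Section 4.1).
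3. For the ReLU and $d\le c\sqrt{n/\log n}$, we give a failure that no last layer bias, ridge penalty or step size schedule removes (Section 4.2).

### 1.1 Related Work

**Variable projection.** Eliminating linear parameters goes back to Golub and Pereyra [2], and was developed for deep networks in [3]. Dus [4] studies global optimality in the over-parametrized regime through the geometry of the Grassmannian. Two-timescale analyses [5, 6] give settings in which a fast last layer helps convergence. We give a setting in which it costs exponentially more features.

**Orthogonal inputs.** Joint gradient flow on shallow ReLU networks with orthogonal inputs is analyzed in [7]. Dana, Bach and Pillaud-Vivien [8] show that order $\log n$ suitably initialized neurons suffice for nearly orthogonal inputs. Proposition 3.1 is an elementary version of this phenomenon, included only for comparison.

**Failures of gradient methods.** Venturi, Bandeira and Bruna [9] build spurious valleys from nonnegative activations and the signs of the output weights. We use the same obstruction, and show that the closed-form solve runs into it from a typical initialization. Holzmüller and Steinwart [10] prove a high-probability failure of ordinary gradient descent by another mechanism. Du et al. [11] obtain exponential running times on a function built as a chain of saddle points.

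**Entrywise control of trajectories.** Such control is often obtained from leave-one-out sequences [12]. We combine a stability estimate with permutation symmetry and the standard device of Gaussian concentration for Lipschitz extensions.

## 2 Background

**Closed-form last layer.** The labels are $y\in\mathbb R^n$ and the model is $f(x)=w^\top\sigma(h_\theta(x))$ with $w\in\mathbb R^d$. Write $H=h_\theta(X)\in\mathbb R^{d\times n}$ and $\Phi=\sigma(H)$, with columns $H_i$ and $\Phi_i$. When $\Phi$ has full row rank, the closed-form last layer and its residual are

$$w=(\Phi\Phi^\top)^{-1}\Phi y,\qquad r=y-\Phi^\top w,\qquad\text{so that}\quad \Phi r=0. \tag{1}$$

The loss is $\|r\|^2$. We use $\|\cdot\|$ for Euclidean and operator norms, and $s_{\min}$ for the smallest singular value. We assume $n\ge2$. Constants $c,C>0$ depend only on $\sigma$ and may change between occurrences.

**Kernel dynamics.** In the NTK regime [13], the rows of $H(0)$ are independent $\mathcal N(0,\Sigma)$ vectors, and $H$ moves under a fixed kernel matrix $K$. As in [1], $w$ need not be differentiated. Absorbing a factor 2, gradient flow and gradient descent are

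$$\dot H=\big((wr^\top)\odot\sigma'(H)\big)K, \tag{2}$$

$$H\leftarrow H+\alpha_t\big((wr^\top)\odot\sigma'(H)\big)K. \tag{3}$$

The proof in [1] concerns $\sigma=\mathrm{id}$. For $h_\theta(x)=\theta x$ with standard Gaussian initialization, (2) and (3) are exact, with $K=\Sigma=X^\top X$. Orthogonal inputs make this matrix diagonal.

**Smooth rectifiers.** We call $\sigma\in C^2(\mathbb R)$ a *smooth rectifier* if it is convex, tends to $0$ at $-\infty$, has bounded $\sigma'$ and $\sigma''$, and for some $a\in\mathbb R$ satisfies

$$\sigma'(a)>0,\qquad \sigma'\le C\sigma''\ \text{ on }(-\infty,a]. \tag{4}$$

Then $\sigma$ and $\sigma'$ are nonnegative and nondecreasing. Integrating (4) gives $\sigma\le C\sigma'$ on $(-\infty,a]$.

One example is the *softplus* $\log(1+e^z)$, with $a=0$. Another is the *smoothed ReLU*, equal to $z-\arctan z$ for $z\ge0$ and to $0$ otherwise, with $a=1$. For the ordinary ReLU we set $\sigma'(0)=0$ and $a=1$.

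## 3 Two Baselines

In this section $\sigma$ is a smooth rectifier or the ReLU, $K=\Sigma$ is diagonal with entries in $[1,4]$, and the labels are arbitrary. We first leave the last layer untrained.

**Proposition 3.1.** *Draw $w_j\sim\mathcal N(0,1/d)$ independently and keep $w$ fixed. If $d\ge C\log n$, then with probability at least $1-1/n$, the iteration (3) with constant step $\alpha\le c$ satisfies $\|r(t)\|\le(1-c\alpha)^t\|r(0)\|$. For a smooth rectifier, the flow (2) satisfies $\|r(t)\|\le e^{-ct}\|r(0)\|$ on the same event.*

*Proof.* By Chernoff bounds, with probability at least $1-Cne^{-cd}$ we have $\|w\|\le2$ and the following property. For each $i$ and each sign, at least $cd$ indices $j$ satisfy $\pm w_j\ge d^{-1/2}$ and $H_{ji}(0)\ge a$.

The columns of $H$ evolve separately. Suppose $r_i\ge0$; the other case is symmetric. One step raises each term $w_j\sigma(H_{ji})$ by an amount in $[0,C\alpha w_j^2r_i]$, so $r_i$ stays nonnegative. If $w_j>0$, then $H_{ji}$ does not decrease, and by convexity the term rises by at least $\alpha w_j^2\sigma'(H_{ji})^2r_i$. Summing over the $cd$ indices above gives the contraction.

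For the flow, apply the same argument to $\dot r_i=-K_{ii}r_i\sum_jw_j^2\sigma'(H_{ji})^2$. ∎

Next we leave the backbone untrained.

**Proposition 3.2.** *If $d\ge n+C\log n$, then with probability at least $1-1/n$ a least squares last layer has zero loss at initialization.*

*Proof.* The entries of $\Phi(0)$ are independent. Each has at most one atom, at $0$, of mass at most some $p<1$ depending only on $\sigma$. A vector in a given subspace of dimension at most $i-1$ is determined by $i-1$ suitable coordinates. So $\Phi_i$ lies in the span of the earlier columns with probability at most $p^{d-i+1}$. Hence $\Phi(0)$ has rank $n$ with probability at least $1-np^{d-n+1}$. ∎

## 4 Theoretical Analyses

### 4.1 Analysis of Smooth Rectifiers

Our main result shows that the closed-form method fails over almost the whole range between the two baselines.

**Theorem 4.1.** *For every smooth rectifier there is $c>0$ with the following property. Let $K=\Sigma=I$, let $y\in\{-1,1\}^n$ have $k\ge1$ negative entries, and suppose*

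$$c^{-1}\log n\le d\le\frac{cn}{k\log n}.$$

*With probability at least $1-1/n$, the flow (1)–(2) exists and satisfies*

$$\min_j w_j(t)>0\quad\text{and}\quad\|r(t)\|^2\ge k\qquad\text{for all}\quad t<cd\int_{-cn/(kd)}^0\frac{\mathrm dz}{\sigma'(z)},$$

*where $1/0=\infty$. This covers all $t\le e^{cn/(kd)}$ for the softplus, and all $t\ge0$ for the smoothed ReLU.*

The proof is in Appendix B. For $k=1$, Proposition 3.2 shows that the upper limit on $d$ cannot be raised by more than a factor $O(\log n)$.

The scale $n/\log n$ arises as follows. Each weight is of order $1/d$. We show that it remains an $O(1/\sqrt{nd})$-Lipschitz function of the initialization throughout training. Symmetry and concentration then keep all the weights within $O(\sqrt{\log n/(nd)})$ of each other. This is much less than $1/d$ when $d\log n\ll n$.

**Remark 1 (other backbones).** Rescaling time and the argument of $\sigma$ extends the theorem to kernels $K,\Sigma$ that are fixed positive multiples of $I$.

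By the kernel recursions of [13], such kernels arise at every depth for orthonormal inputs, if the hidden layers have no biases and an odd activation such as $\tanh$. They also arise for the affine layer $\theta x/\sqrt{d_0}+b$ of [1, Appendix C.2]. Inputs with Gram matrix $d_0(nI-\mathbf 1\mathbf 1^\top)$ give $K=\Sigma=nI$, and the theorem then applies to the activation $\sigma(\cdot/\sqrt n)$.

**Remark 2 (the guarantees of [1]).** With the smoothed ReLU, the example has distinct inputs, positive definite kernels, no ridge, $d\ge\operatorname{rank}Y=1$ and bounded $\sigma''$. So [1, Theorem 5.2] does not hold for backbones that end with an activation. Failure with probability $2^{-d}$ is immediate, since a point may start with all its features at zero. Theorem 4.1 shows that failure is the typical outcome. It says nothing against the case $\sigma=\mathrm{id}$.

The one-step advantage in [1, Theorem 5.3] also need not accumulate. On the same data, with high probability, the flow of Proposition 3.1 has loss below $1/2$ at time $O(\log n)$. By continuous dependence on parameters, so does joint gradient flow with a small enough positive learning rate for the last layer.

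### 4.2 Analysis of ReLU with Bias and Ridge

In practice, [1] adds a bias to the last layer and takes finite steps. We now allow

$$(w,b)\in\arg\min\ \|y-\Phi^\top w-b\mathbf 1\|^2+\beta\|w\|^2+\beta_0b^2,\qquad r=y-\Phi^\top w-b\mathbf 1. \tag{5}$$

Here $\beta\in[0,\infty)$ and $\beta_0\in[0,\infty]$, and $\beta_0=\infty$ means that there is no bias.

Let $n$ be even, and take orthogonal inputs of norms $\ell_i$, so that $K=\Sigma=\operatorname{diag}(\ell_i^2)$. Among the first $n-2$ points, half have $\ell_i=y_i=1$ and half have $\ell_i=y_i=2$. The last two points have norm $1$ and labels $-\sqrt n$ and $-2\sqrt n$.

**Theorem 4.2.** *Let $\sigma$ be the ReLU and $1\le d\le c\sqrt{n/\log n}$. On this dataset, the following holds with probability at least $1-1/n$. For all $\beta,\beta_0$ and all step sizes $\alpha_t\ge0$, the iteration (3) with last layer (5) satisfies*

$$\|r(t)\|^2\ge\|y\|^2/15\qquad\text{for all }t.$$

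The proof is in Appendix C. Proposition 3.1 fits the same data with $O(\log n)$ features.

## 5 Conclusion

A last layer that is optimal for the current features can be a poor guide for learning new ones. On orthogonal data, solving for it can remove the sign diversity that a random last layer has. The method then fails with nearly as many features as would make backbone training unnecessary.

Our examples use exact orthogonality, full batches and nonnegative activations, so they do not cover GELU or $\tanh$ as the final activation. Theorem 4.1 concerns gradient flow without a last layer bias. We have not closed its logarithmic gap, and we have not shown that the softplus flow eventually converges.

## A Auxiliary Results

Besides the inequalities of Hoeffding and Bernstein, we use two standard facts.

- **(F1)** Let $A\in\mathbb R^{d\times n'}$ have i.i.d. centered sub-Gaussian entries of variance $1$. With probability at least $1-2e^{-x^2}$, all unit vectors $e$ satisfy $\big|\|A^\top e\|-\sqrt{n'}\big|\le C(\sqrt d+x)$. Here $C$ depends only on the sub-Gaussian norm [14, Theorem 4.6.1].
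- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lx$ with probability at most $2e^{-x^2/2}$ [15, Theorem 5.6].

**Lemma A.1.** *Let $\pi$ be an orthogonal involution and $S$ a $\pi$-invariant set. Let $F:S\to\mathbb R$ be $L$-Lipschitz with $F\circ\pi=-F$. Then $\{z\in S:|F(z)|>Lx\}$ is contained in a set of standard Gaussian measure at most $2e^{-x^2/2}$.*

*Proof.* Extend $F$ to an $L$-Lipschitz function $\bar F$ on the whole space. The function $(\bar F-\bar F\circ\pi)/2$ is $L$-Lipschitz, has mean zero, and equals $F$ on $S$. Apply (F2). ∎

**Lemma A.2.** *Let $\Phi,\tilde\Phi$ have full row rank, and let $(w,r)$ and $(\tilde w,\tilde r)$ be given by (1). Put $U=\Phi-\tilde\Phi$ and $s=s_{\min}(\Phi)$. Then*

$$\max\{s\|w-\tilde w\|,\ \|r-\tilde r\|\}\le\|U\|\big(\|\tilde r\|/s+\|\tilde w\|\big), \tag{6}$$

$$w^\top Ur-\tilde w^\top U\tilde r=(w-\tilde w)^\top U(r+\tilde r)-\|r-\tilde r\|^2. \tag{7}$$

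*Proof.* Let $\Gamma=\Phi\Phi^\top$ and $P=\Phi^\top\Gamma^{-1}\Phi$. We have $y-\Phi^\top\tilde w=\tilde r-U^\top\tilde w$ and $\Phi\tilde r=U\tilde r$. Therefore

$$w-\tilde w=\Gamma^{-1}U\tilde r-\Gamma^{-1}\Phi U^\top\tilde w,\qquad r-\tilde r=-\Phi^\top\Gamma^{-1}U\tilde r-(I-P)U^\top\tilde w,$$

which gives (6).

Next, $w^\top U\tilde r=(y-r)^\top\tilde r=\|\tilde r\|^2-r^\top\tilde r$, and likewise $-\tilde w^\top Ur=\|r\|^2-r^\top\tilde r$. These two terms sum to $\|r-\tilde r\|^2$, which is equivalent to (7). ∎

## B Proof of Theorem 4.1

### B.1 Setup and Initialization

For $g\sim\mathcal N(0,1)$, put

$$\mu=\mathbb E\sigma(g),\qquad v=\operatorname{Var}\sigma(g),\qquad\kappa=\mathbb E\sigma'(g)^2,\qquad\omega=\frac1{\mu d}.$$

All four are positive. Fix a small $\varepsilon>0$, depending only on $\sigma$, and assume

$$\log n\le\varepsilon^4d,\qquad kd\log n\le\varepsilon^4n. \tag{8}$$

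In particular $n$ is large. **In this appendix, the constants $c,C$ do not depend on $\varepsilon$.** The constant in the theorem will be $\min\{\varepsilon^4,2\mu\}$.

We will bound the pre-activations at the negative points by the solution of

$$\dot u=-\tfrac\omega2\sigma'(u),\qquad u(0)=4\sqrt{\log n}.$$

The function $m(t)=\sigma'(u(t))$ is bounded and nonincreasing. Let $T\in(0,\infty]$ be the time at which $u$ reaches $-\varepsilon n/(kd)$, and let $t_a$ be the first time with $u\le a$. Separation of variables and (8) give

$$T\ge2\mu d\int_{-\varepsilon n/(kd)}^0\frac{\mathrm dz}{\sigma'(z)},\qquad\int_0^Tkm\,\mathrm dt\le C\varepsilon n,\qquad t_a\le Cd\sqrt{\log n}. \tag{9}$$

Let $I_\pm=\{i:y_i=\pm1\}$. Subscripts $\pm$ restrict a matrix or vector to these data points. Let $\Omega$ be the set of initial matrices with the following properties.

- **(I1)** $s_{\min}(\Phi_+)\ge\frac12\sqrt{vn}$. Both $E=\Phi_+-\mu\mathbf 1\mathbf 1^\top$ and $M=\sigma'(H_+)^{\odot2}-\kappa\mathbf 1\mathbf 1^\top$ have norm at most $C\sqrt n$.
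- **(I2)** For every $i$, we have $\|H_i\|\le2\sqrt d$, $\ \|\sigma'(H_i)\|^2\ge\kappa d/2$ and $|\mathbf 1^\top\Phi_i-\mu d|\le C\sqrt{d\log n}$.
- **(I3)** Every entry of $H$ is at most $4\sqrt{\log n}$.

We have $\mathbb P(\Omega)\ge1-n^{-2}$. Indeed, (I2) and (I3) follow from scalar tail bounds and (8), and the two norm bounds follow from (F1). For the singular value, projecting out the constant vector gives

$$\|\Phi_+^\top e\|\ge\|E^\top e\|-\|E\mathbf 1\|/\sqrt{n-k}$$

for unit $e$. By (F1), Hoeffding's inequality and (8), the right side is at least $\sqrt{v(n-k)}-C\varepsilon^2\sqrt n$ with the required probability.

On $\Omega$ we have $\|y-\omega\Phi^\top\mathbf 1\|^2\le\omega^2d\|E\|^2+Ck\le Cn/d$. Comparing the least squares solution with $\omega\mathbf 1$ shows that initially

$$s_{\min}(\Phi)\ge c\sqrt n,\qquad\|r\|\le C\sqrt{n/d},\qquad\|w\|\le C/\sqrt d. \tag{10}$$

By (6), any two states satisfying (10) obey

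$$\sqrt{nd}\,\|w-\tilde w\|+\sqrt d\,\|r-\tilde r\|\le C\|H-\tilde H\|_F. \tag{11}$$

Write $p_i(t)=\|H_i(t)-H_i(0)\|$. For $\tau<T$, call a trajectory *regular on $[0,\tau]$* if it starts in $\Omega$, exists on $[0,\tau]$, and satisfies there

$$\tfrac\omega2\le w_j\le2\omega\ \ \text{for all }j,\qquad |r_i|\le\varepsilon,\ \ p_i\le\varepsilon\sqrt d\ \ \text{for }i\in I_+,\qquad s_{\min}(\Phi_+)\ge\tfrac14\sqrt{vn}. \tag{12}$$

The loss is nonincreasing, so (10) holds along regular trajectories. Our aim is to prove regularity for every $\tau<T$.

### B.2 Estimates Along a Regular Trajectory

**Lemma B.1.** *A trajectory that is regular on $[0,\tau]$ satisfies, for $t\le\tau$,*

$$\|r_+(t)\|\le R(t):=C\sqrt{n/d}\,e^{-ct/d}+Ck\sqrt{d/n}\,m(t/2),$$

$$\|H_+(t)-H_+(0)\|_F\le C\sqrt n,\qquad\int_0^\tau\|r_+\|_\infty\,\mathrm dt\le Cd,\qquad s_{\min}(\Phi_+(t))\ge\tfrac13\sqrt{vn}.$$

The function $R$ is deterministic. By (9), for $0\le s<T$,

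$$\int_s^TR\,\mathrm dt\le C\sqrt{nd}\,\big(e^{-cs/d}+\varepsilon\big). \tag{13}$$

*Proof.* **Negative points.** For $i\in I_-$ we have $-r_i=1+w^\top\Phi_i\ge1$. Hence $\dot H_{ji}\le-\frac\omega2\sigma'(H_{ji})$. So $H_{ji}$ is nonincreasing and, by comparison, at most $u(t)$. It follows that $\|\Phi_i\|\le C\sqrt d$, $|r_i|\le C$ and $\sigma'(H_{ji})\le m$.

We also have $\|\Phi_i\|\le C\sqrt d\,m$. Before $t_a$, this holds because $m\ge\sigma'(a)$. Afterwards it holds because $\sigma(u)\le C\sigma'(u)$. Since $\Phi r=0$,

$$\|\Phi_+r_+\|=\|\Phi_-r_-\|\le Ck\sqrt d\,m. \tag{14}$$

**Speed of the last layer.** Let $D$ be diagonal with entries $D_i=\sum_jw_j^2\sigma'(H_{ji})^2$. For $i\in I_+$, (I2) and (12) give $c/d\le D_i\le C/d$ and $\|\Phi_i\|\le C\sqrt d$. For $i\in I_-$ we have $D_i\le Cm^2/d$.

Note that $\dot\Phi_{ji}=w_jr_i\sigma'(H_{ji})^2$. Differentiating (1) gives

$$\dot r=-Dr-\Phi^\top\dot w,\qquad\Gamma\dot w=\dot\Phi r-\Phi Dr,\qquad\Gamma=\Phi\Phi^\top. \tag{15}$$

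The terms in $\dot w$ satisfy

$$\|\dot\Phi r\|\le\frac{C(\|r_+\|^2+km^2)}{\sqrt d},\qquad\|\Gamma^{-1}\Phi_+(Dr)_+\|\le\frac{C\|r_+\|}{d\sqrt n},\qquad\|\Phi_-(Dr)_-\|\le\frac{Ckm^2}{\sqrt d}.$$

Using $\|\Gamma^{-1}\|\le C/n$, (10) and $m\le C$, we obtain

$$\|\dot w\|\le\frac{C\|r_+\|}{d\sqrt n}+\frac{Ckm}{n\sqrt d}. \tag{16}$$

**Positive points.** By (14)–(16) and Young's inequality,

$$\frac12\frac{\mathrm d}{\mathrm dt}\|r_+\|^2\le-\frac cd\|r_+\|^2+Ck\sqrt d\,m\|\dot w\|\le-\frac c{2d}\|r_+\|^2+\frac{Ck^2m^2}n.$$

Integrate this inequality and split the convolution integral at $t/2$. Since $m$ is nonincreasing and $k^2d/n\le n/d$, we get $\|r_+\|\le R$. Thus $\|\dot H_+\|_F\le CR/\sqrt d$, and (13) bounds the displacement of $H_+$.

By (9), (13) and (16), $\int_0^\tau\|\dot w\|\,\mathrm dt\le C/\sqrt d$. Solving (15) coordinatewise gives

$$\|r_+(t)\|_\infty\le e^{-ct/d}+C\sqrt d\int_0^te^{-c(t-s)/d}\|\dot w(s)\|\,\mathrm ds.$$

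The integral of the right side over $[0,\tau]$ is at most $Cd$.

**Smallest singular value.** Write

$$\dot\Phi_+=\kappa wr_+^\top+N,\qquad N=\operatorname{diag}(w)\,M(t)\operatorname{diag}(r_+).$$

The entries of $M(t)$ are bounded, and $\|M(t)\|\le C\sqrt n$ by (I1) and the displacement bound. Bounding $N$ once by operator norms and once by its Frobenius norm gives

$$\|N\|\le C\min\{\varepsilon\sqrt n/d,\ R/\sqrt d\}.$$

Use the first bound until time $d/\sqrt\varepsilon$ and the second afterwards. By (13), $\int_0^\tau\|N\|\,\mathrm dt\le C\sqrt{\varepsilon n}$.

For a fixed unit vector $e$, (12) and (14) give

$$\frac{\mathrm d}{\mathrm dt}\|\Phi_+^\top e\|=\frac{\kappa(e^\top w)(e^\top\Phi_+r_+)+e^\top N\Phi_+^\top e}{\|\Phi_+^\top e\|}\ge-\frac{Ckm}{\sqrt n}-\|N\|.$$

The total decrease is at most $C\sqrt{\varepsilon n}$. This is below $\frac16\sqrt{vn}$ for small $\varepsilon$. ∎

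### B.3 Stability with Respect to the Initialization

**Lemma B.2.** *Two trajectories that are regular on $[0,\tau]$ satisfy $\|H(\tau)-\tilde H(\tau)\|_F\le C\|H(0)-\tilde H(0)\|_F$.*

*Proof.* Put $V=H-\tilde H$ and $U=\Phi-\tilde\Phi$, and define

$$B=\sigma'(H)\odot V-U,\qquad\tilde B=U-\sigma'(\tilde H)\odot V.$$

By convexity and Taylor's theorem, $0\le B_{ji},\tilde B_{ji}\le CV_{ji}^2$. From (2) and (7),

$$\frac12\frac{\mathrm d}{\mathrm dt}\|V\|_F^2\le(w-\tilde w)^\top U(r+\tilde r)+\sum_{j,i}\big(w_jr_iB_{ji}+\tilde w_j\tilde r_i\tilde B_{ji}\big).$$

The negative points make a nonpositive contribution to the sum. To measure it, set

$$Q=\sum_{j,\ i\in I_-}(B_{ji}+\tilde B_{ji})=\sum_{j,\ i\in I_-}\big(\sigma'(H_{ji})-\sigma'(\tilde H_{ji})\big)V_{ji}\ge0.$$

Using (11), (12) and Lemma B.1, we obtain

$$\frac12\frac{\mathrm d}{\mathrm dt}\|V\|_F^2\le C\Big(\frac R{\sqrt{nd}}+\frac{\|r_+\|_\infty+\|\tilde r_+\|_\infty}d\Big)\|V\|_F^2+\Big[C\sqrt{\frac k{nd}}\,\|V\|_F\|U_-\|_F-\frac\omega2Q\Big].$$

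The first coefficient has integral at most $C$, by (13) and Lemma B.1. We bound the bracket separately before and after $t_a$.

Before $t_a$, it is at most $C\sqrt{k/(nd)}\,\|V\|_F^2$. By (8) and (9), $t_a\sqrt{k/(nd)}\le C$.

After $t_a$, all entries of $H_-$ and $\tilde H_-$ are at most $u\le a$. For $i\in I_-$, (4) then gives $|U_{ji}|\le C|\sigma'(H_{ji})-\sigma'(\tilde H_{ji})|$, and we also have $|U_{ji}|\le m|V_{ji}|$. Multiplying and summing yields $\|U_-\|_F^2\le CmQ$. By Young's inequality, the bracket is at most $C(km/n)\|V\|_F^2$. This coefficient has integral at most $C$ by (9).

Grönwall's inequality completes the proof. ∎

### B.4 Concentration and Continuation

A regular trajectory has $\|\dot H\|_F\le C(R+km)/\sqrt d$. This bound is deterministic, and its integral over $[0,T)$ is at most $Cn$. Partition $[0,T)$ into at most $Cn$ intervals $[t_q,t_{q+1})$, starting at $t_0=0$, on each of which the integral is at most $1$.

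Let $\Omega_0=\Omega$. For $q\ge1$, let $\Omega_q$ be the set of initial matrices whose trajectory is regular on $[0,t_q]$. Each $\Omega_q$ is invariant under permutations of the rows and of the columns in $I_+$. Consider the quantities

$$\sqrt{nd}\,(w_j-w_{j'}),\qquad\sqrt d\,(r_i-r_{i'}),\qquad p_i-p_{i'}\qquad(i,i'\in I_+) \tag{17}$$

at time $t_q$. By (11) and Lemma B.2, they are $C$-Lipschitz functions of $H(0)\in\Omega_q$. Each changes sign when the corresponding two rows or two columns are exchanged.

Apply Lemma A.1 with $x=4\sqrt{\log n}$ to these at most $Cn^3$ functions. With probability at least $1-1/n$, we have $H(0)\in\Omega$, and whenever $H(0)\in\Omega_q$, all quantities (17) at time $t_q$ have absolute value at most $C\sqrt{\log n}$. Fix such an initialization.

Suppose that $t=0$, or that the trajectory is regular on $[0,t]$. We claim that all inequalities in (12) are strict at time $t$.

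Choose $q$ with $t\in[t_q,t_{q+1})$. Since $\|H(t)-H(t_q)\|_F\le1$, (11) shows that the quantities (17) are at most $C\sqrt{\log n}$ at time $t$ too. By (10) and the displacement bound, $\min_{I_+}|r_i|\le C/\sqrt d$ and $\min_{I_+}p_i\le C$. Hence, by (8),

$$|r_i|\le C\varepsilon^2,\qquad p_i\le C\varepsilon^2\sqrt d\quad(i\in I_+),\qquad|w_j-w_{j'}|\le C\varepsilon^2\omega.$$

For any $i\in I_+$, these bounds and (I2) give

$$\frac{\sum_jw_j\Phi_{ji}}{\sum_j\Phi_{ji}}=\frac{1-r_i}{\mathbf 1^\top\Phi_i}=\omega\big(1+O(\varepsilon^2)\big).$$

The left side is a weighted average of the $w_j$, so $|w_j-\omega|\le C\varepsilon^2\omega$ for every $j$. The singular value inequality is strict by (I1) or Lemma B.1. For small $\varepsilon$, the claim follows.

The vector field is $C^1$ wherever $\Phi$ has full row rank. A regular trajectory stays in a compact subset of this region, since its length is bounded and $s_{\min}(\Phi)\ge c\sqrt n$. By the claim and continuity, regularity therefore holds initially and extends to every $\tau<T$.

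Thus all weights are positive on $[0,T)$, and $r_i\le-1$ there for every $i\in I_-$. The time bound follows from (9). For the smoothed ReLU the integral is infinite. For the softplus, $\sigma'(z)\le e^z$ gives the exponential bound. ∎

## C Proof of Theorem 4.2

Put $\delta=\sqrt{\log n/n}$, so that $d\delta$ is small by assumption. Note that $\|y\|^2\le7.5n$, and that $\|r\|\le\|y\|$ at every step.

**Normal equations.** Let $\bar z$ denote the average of the entries of $z\in\mathbb R^n$, and define

$$\gamma=\frac n{n+\beta_0}\in[0,1],\qquad\langle z,z'\rangle=\frac{z^\top z'}n-\gamma\bar z\bar z'.$$

Then $|\langle z,z'\rangle|\le\|z\|\|z'\|/n$. Let $\phi_j$ be the $j$-th row of $\Phi$. Eliminating the bias in (5) gives

$$b=\gamma\Big(\bar y-\sum_jw_j\bar\phi_j\Big),\qquad\Big(G+\frac\beta nI\Big)w=g,\qquad G_{jj'}=\langle\phi_j,\phi_{j'}\rangle,\quad g_j=\langle\phi_j,y\rangle.$$

Let $\mu$ and $v$ be the mean and variance of the ReLU of a standard Gaussian. Put $\chi=\frac52-\frac94\gamma\in[\frac14,\frac52]$. With probability at least $1-1/n$, the following hold initially for all $\gamma$:

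- The entries in the last two columns of $H$ are at most $4\sqrt{\log n}$.
- $\|\phi_j\|\le C\sqrt n$ for every $j$.
- Entrywise,
$$G=\tfrac52vI+\mu^2\chi\mathbf 1\mathbf 1^\top+O(\delta),\qquad g=\mu\chi\mathbf 1+O(\delta). \tag{18}$$

This follows from Bernstein's inequality on the first $n-2$ points, where $\ell_i$ and $\ell_i^2$ average to $3/2$ and $5/2$. The last two points contribute $O(\delta)$.

**Positivity of the weights.** Put $\lambda=\frac52v+\beta/n$ and $\omega=\mu\chi/(\lambda+\mu^2\chi d)$. Then $c/(\lambda d)\le\omega\le1/(\mu d)$. The inverse of $\lambda I+\mu^2\chi\mathbf 1\mathbf 1^\top$ has absolute row sums at most $2/\lambda$. So, whenever (18) holds,

$$\|w-\omega\mathbf 1\|_\infty\le\frac{C\delta}\lambda\big(1+d\omega+d\|w-\omega\mathbf 1\|_\infty\big).$$

For small $d\delta$, this gives

$$\|w-\omega\mathbf 1\|_\infty\le C\delta/\lambda\le Cd\delta\,\omega\le\omega/2. \tag{19}$$

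**Early steps.** Let $s_t=\omega\sum_{t'<t}\alpha_{t'}$. We show by induction that (19) holds whenever $s_t\le16\delta$.

If it holds at all earlier steps, then by (3) each row of $H$ has moved by at most $6s_t\|y\|\le C\delta\sqrt n$. So (18) still holds, with a larger absolute constant that does not depend on $t$. Hence (19) holds at step $t$.

At these steps all weights are positive and $|b|\le C$, so every prediction is at least $-C$. Since $n$ is large, $r_{n-1}\le-\sqrt n/2$ and $r_n\le-\sqrt n$. In particular $\|r\|^2\ge n$. Moreover, each positive entry in the last two columns of $H$ decreases by at least $\alpha_t\omega\sqrt n/4$, and each nonpositive entry stays fixed.

**Later steps.** At the first $t$ with $s_t>16\delta$, if there is one, we have $s_t\sqrt n/4>4\sqrt{\log n}$. So all entries in the last two columns of $H$ are nonpositive. They never move again, because $K$ is diagonal and $\sigma'$ vanishes there.

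From then on, the last two points receive the same prediction $b$. Their labels differ by $\sqrt n$, so $\|r\|^2\ge n/2\ge\|y\|^2/15$. ∎
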